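# The Cost of Finding Influential Groups: A Square-Root Law for Undirected Threshold Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eftekhar, Ganjali and Koudas (KDD 2013) asked which $l$ groups should be targeted to start the largest cascade, and argued that working with groups makes the computation much faster. We determine how much faster it can be in the worst case. We use their fine-grained model, with linear threshold diffusion and a common escalation factor. There are $n$ individuals, each in at least one and at most a constant number of groups, and every group has $\Theta(N)$ members.

We show the following. (1) On undirected networks, even unweighted ones, every constant-factor approximation must inspect $\Omega(n/\sqrt N)$ individuals. (2) This is tight up to logarithmic factors: on undirected networks whose weighted degrees differ by at most a polynomial factor, a $(1-1/e-\epsilon)$-approximation can be found in time $\tilde O(n/\sqrt N)$, regardless of the number of edges, the budget and $l$. (3) On directed networks large groups do not help, and the complexity is $\tilde\Theta(n)$. The lower bounds hold for every positive budget, provided that $N$ exceeds a constant and $l$ is at most a small constant fraction of the number of groups.

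**Keywords**

Influential Groups, Linear Threshold Model, Lower Bounds, Sublinear Algorithms

## 1. INTRODUCTION

An advertiser usually buys access to an audience, such as the readers of a journal, and convinces only some of its members. Eftekhar, Ganjali and Koudas [6] formalized this in their fine-grained group diffusion model (FGD). Their greedy algorithm *topfgd* has a $1-1/e$ guarantee, but it simulates the whole network many times. Their faster algorithm *topcgd* reads every edge to build a graph of groups and then optimizes a coarse-grained objective. It comes with no guarantee for the fine-grained objective.

This leaves open how much computation groups really save. Selecting individuals takes nearly linear time [12, 13], and linear time is necessary in the cascade model [3]. When groups have $N$ members there are only about $n/N$ candidates, so one might hope for a speedup by a factor of $N$. We show that under threshold diffusion the attainable factor is about $\sqrt N$, and that it depends on ties being mutual, as they are in the co-authorship networks of [6].

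**Example 1.** In the threshold model, the possible causes of a person's adoption are found by following a random walk backwards until it repeats a node. In a clique of $N$ people this takes about $\sqrt N$ steps. A walk of that length is likely to meet a given set of $\sqrt N$ people. So $\sqrt N$ members with strong outside ties can expose a constant fraction of the group to outside influence. An algorithm that does not know who they are must inspect about $\sqrt N$ members to find one.

**Contributions and overview.** Section 3 states the model and bounds the number of members of one group that a walk can visit. Section 4 proves the $\Omega(n/\sqrt N)$ lower bound. It holds for simple unweighted graphs, even if one query reveals all the ties of an individual. That section also proves $\Omega(n)$ bounds for directed threshold networks and for undirected cascade networks. These bounds need $N$ and the ratio of available groups to selected groups to exceed constants.

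Section 5 gives the matching algorithm. Suppose that every individual is in at least one and at most a constant number of groups, and that group sizes lie between $N$ and $N'$. On undirected networks with polynomially bounded degree ratio, the run time is $\tilde O((n+lN')/\sqrt N)$. This is $\tilde O(n/\sqrt N)$ when $N'=O(N)$. To our knowledge, it is the first sublinear-time algorithm for this problem with a purely multiplicative guarantee.

## 2. BACKGROUND

**Diffusion models.** Kempe, Kleinberg and Tardos [9] proved that the linear threshold and independent cascade models have live-edge representations and submodular influence. On a network without edges, FGD contains maximum coverage. Hence, when overlaps between groups are unrestricted, no polynomial-time algorithm improves on $1-1/e$ by a constant unless P = NP [7].

**Fast algorithms.** Borgs et al. [3] introduced reverse sampling, stopped when a work budget is exhausted. Chen, Wu and Yu [4] apply reverse sampling to marketing strategies that convince individuals at random. Seddighin [12] and Zhang [13] recently obtained nearly linear time for every number of individual seeds. Eckles et al. [5] query only part of the network, at the price of an additive error $\epsilon n$.

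We borrow one device from this line of work: reserve a small fraction of the seeds for random choices, so that long searches can be cut short. It appears in [5], which follows [2], and in [13]. Our analysis of the sample size uses Maurey's empirical method [11].

**Lower bounds.** The bounds of [3, 5] concern individual seeds in the cascade model. They hide an influential component, and [5] does so by secretly linking several clusters. Our linear bounds adapt that idea directly. The undirected threshold bound needs a different construction, because a few hidden edges need not transmit much influence there.

**Self-intersections of walks.** A birthday bound for reversible Markov chains with bounded stationary ratio is due to Nazarov and Peres, as reported in [10]. We need a version that counts visits to a subset, and we prove it for completeness. The eigenvalue step in our proof is the one in Grimmett's bound on the number of spanning trees [8].

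## 3. GROUP DIFFUSION AND REVERSE WALKS

### 3.1 Modeling

A network on a set $V$ of $n$ individuals has influence weights $w_{uv}\ge0$ with $\sum_u w_{uv}\le1$. It is *undirected* if there are tie strengths $a_{uv}=a_{vu}\ge0$, with $a_{vv}=0$, such that
$$w_{uv}=a_{uv}/\delta(v),\qquad \delta(v)=\sum_u a_{uv}.$$
Isolated individuals are allowed and receive no influence. Let $W$ be a known upper bound on the ratio of any two nonzero degrees $\delta(v)$, and put $L=1+\lfloor\log_2W\rfloor$. For simple unweighted graphs we may take $W=n$.

There are $m$ groups $g\subseteq V$, with sizes $N_g\in[N,N']$. Every individual belongs to at least one and at most $d$ groups. A budget $C$ is divided equally among $l$ targeted groups. As in the experiments of [6], all groups have the same escalation factor $\beta$. With $x$ the cost of convincing one individual, put
$$\kappa=\frac{\beta C}{lx}>0,\qquad c_g=\min\Big(1,\frac{\kappa}{N_g}\Big),\qquad u_v(S)=\min\Big(1,\sum_{g\in S:\,v\in g}c_g\Big).$$

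When a set $S$ of groups is targeted, each $v$ independently becomes a first adopter with probability $u_v(S)$. Threshold diffusion follows. Each individual draws a uniform threshold in $[0,1]$ and adopts once the total weight from its adopting neighbors reaches that threshold. These thresholds are independent of the choice of first adopters, which is how we read the identity $F_{FGD}=F_{ID}(A)$ of [6]. The *final influence* $F(S)$ is the expected number of eventual adopters.

**Problem 1.** Given $\kappa$ and $l$, find a set $S$ of $l$ groups maximizing $F(S)$. We denote the maximum by OPT.

The *reverse walk* moves from its current node $v$ to $u$ with probability $w_{uv}$, and stops with the remaining probability. It also stops just before it would repeat a node. Let $R$ be the set of nodes it visits. By the live-edge representation [9], the starting node adopts with the probability that $R$ contains a first adopter. So, for a uniformly random start,
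$$F(S)=n\,\mathbb E\,\varphi_R(S),\qquad \varphi_R(S)=1-\prod_{v\in R}\big(1-u_v(S)\big).\tag{1}$$
Each factor $1-u_v$ is nonnegative, nonincreasing and supermodular, and products preserve these three properties together. Thus $\varphi_R$ and $F$ are monotone and submodular. For a single group,
$$\tfrac12\min(1,c_g|R\cap g|)\ \le\ \varphi_R(\{g\})=1-(1-c_g)^{|R\cap g|}\ \le\ \min(1,c_g|R\cap g|).\tag{2}$$

### 3.2 Visits to a Single Group

**Lemma 1.** In an undirected network, start the reverse walk at any node $z$, and let $Y=|R\cap g|$ for a nonempty set $g$. Then $\mathbb E Y^2\le4eL|g|$. Moreover, for every integer $k\ge1$,
$$\Pr\big[Y>6k\sqrt{L|g|}\big]\le2^{-k}.$$

**Proof.** The claim is trivial if $z$ is isolated. Otherwise restrict $V$ to the component of $z$. Let $\Lambda$ be its weighted Laplacian, and for nonempty $U\subseteq V$ let $\tau(U)=\det\Lambda[V\setminus U]>0$. By the matrix-tree theorem, every $\tau(\{u\})$ equals the total weight $\tau$ of the spanning trees.

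We first show that
$$\frac{\tau(U)}{\tau}\ \ge\ \frac{\sum_{u\in U}\delta(u)}{e\prod_{u\in U}\delta(u)}.\tag{3}$$
This is clear for $|U|=1$, so let $r=|U|\ge2$. The Schur complement $\Lambda_U$ of $\Lambda$ onto $U$ is positive semidefinite and singular, and its diagonal entry at $u$ is at most $\delta(u)$. It satisfies $\det\Lambda_U[U\setminus\{u\}]=\tau/\tau(U)$ for every $u\in U$.

Divide row and column $u$ of $\Lambda_U$ by $\sqrt{\delta(u)}$, for each $u$. The principal minors of order $r-1$ of the resulting matrix sum to
$$\frac{\tau}{\tau(U)}\cdot\frac{\sum_{u\in U}\delta(u)}{\prod_{u\in U}\delta(u)}.$$
As the matrix is singular, this sum is the product of its $r-1$ largest eigenvalues. Its trace is at most $r$, so that product is at most $(r/(r-1))^{r-1}\le e$. This proves (3).

Let $\gamma$ be a simple path from $z$ to $y$ with node set $U_\gamma$, and let $a(\gamma)$ be the product of its tie strengths. Contracting $\gamma$ shows that the spanning trees containing it have total weight $a(\gamma)\tau(U_\gamma)$. The walk begins with $\gamma$ with probability $P(\gamma)=a(\gamma)\delta(y)/\prod_{u\in U_\gamma}\delta(u)$. Every spanning tree contains exactly one path from $z$ to $y$, so (3) gives
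$$1=\sum_{\gamma}\frac{a(\gamma)\tau(U_\gamma)}{\tau}\ \ge\ \frac1e\sum_\gamma P(\gamma)\sum_{u\in U_\gamma}\frac{\delta(u)}{\delta(y)}.$$
Write $X_0,X_1,\dots$ for the nodes of $R$ in order. Summing over $y\in g$ yields
$$\mathbb E\sum_{t:\,X_t\in g}\ \sum_{s\le t}\frac{\delta(X_s)}{\delta(X_t)}\ \le\ e|g|.$$
Split $g$ into $L$ classes, with degrees within a factor of two in each class. If the walk visits $Y_i$ nodes of class $i$, the double sum is at least $\sum_iY_i^2/4\ge Y^2/(4L)$. This proves the first claim.

Put $\sigma=\lceil5\sqrt{L|g|}\rceil\le6\sqrt{L|g|}$. From every start, $\Pr[Y\ge\sigma]\le4e/25<1/2$. After any visit to $g$, the rest of the walk is a prefix of a fresh reverse walk from the current node. Applying the bound at visits number $1,\sigma+1,\dots,(k-1)\sigma+1$ gives $\Pr[Y>k\sigma]\le2^{-k}$. ∎

## 4. LOWER BOUNDS

### 4.1 Modeling

The algorithm is given the groups, their members and all parameters for free. A *probe* of an individual returns all its incident edges, with their tie strengths if the network is undirected and their weights if it is directed. Two probes suffice to answer any of the usual degree, neighbor, pair or weight queries. Computation is unrestricted.

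Fix $\alpha\ge1$. A *$(K,q)$-gadget* consists of $K+1$ disjoint groups of size $N$, an *idle* network on their union, disjoint nonempty sets of individuals $Z_1,\dots,Z_q$ called *slots*, and *active* networks $H_1,\dots,H_q$ on the same union. We require two properties.

(i) A probe outside $Z_s$ has the same answer in $H_s$ as in the idle network.

(ii) The largest final influence of a single group has the same value $F^*$ in every $H_s$. In the idle network, every group has final influence at most $F^*/(2\alpha)$.

**Lemma 2.** Suppose a $(K,q)$-gadget exists. Put $A=32\alpha(K+1)^2$, and let $1\le l\le m/A$. For every randomized algorithm making at most $mq/A$ probes, there is an instance with $m$ disjoint groups on which its expected final influence is at most $\mathrm{OPT}/\alpha$. The instance is a disjoint union of gadget networks and isolated individuals.

**Proof.** Form $l$ blocks, each with $r=\lfloor m/(l(K+1))\rfloor$ copies of the gadget. The leftover groups consist of isolated individuals, so their influence is no larger than that of an idle group. In each block, independently, choose one of the $rq$ slots uniformly. Give its copy the corresponding active network, and leave the other copies idle. Then $\mathrm{OPT}\ge lF^*$. It suffices to bound the expected influence achieved by a deterministic algorithm.

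Extend the algorithm so that, for each group it outputs, it probes one individual from every slot of that group's copy. It now makes at most $T=mq/A+lq\le2mq/A$ probes. Call a block *discovered* once its chosen slot has been probed.

By (i), given the answers so far, the chosen slot of an undiscovered block is uniform among its unprobed slots. While fewer than $rq/2$ of its slots have been probed, a probe discovers the block with probability at most $2/(rq)$. At most $2T/(rq)$ blocks receive $rq/2$ or more probes. Since $r\ge m/(2l(K+1))$, the expected number of discovered blocks is at most
$$\frac{4T}{rq}\le\frac{8m}{Ar}\le\frac{l}{2\alpha(K+1)}.$$

An output group can lie in an active copy only if its block is discovered, and each block contains at most $K+1$ such groups. By subadditivity and (ii), the expected final influence is at most
$$l\cdot\frac{F^*}{2\alpha}+\frac{l}{2\alpha(K+1)}\cdot(K+1)F^*=\frac{lF^*}{\alpha}.\qquad∎$$

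### 4.2 Undirected Networks

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $\alpha\ge1$, $\kappa>0$, $N\ge C_0\alpha^2$, $1\le l\le m/(C_0\alpha^3)$ and $n=mN$. Consider any randomized algorithm that makes at most
$$\frac{n}{C_0\alpha^3\sqrt N}$$
probes. There is a simple unweighted undirected network, partitioned into $m$ groups of size $N$, on which its expected final influence is at most $\mathrm{OPT}/\alpha$.

**Proof.** Put $K=\lceil2^{15}\alpha\rceil$ and $c=\min(1,\kappa/N)$. Let $q$ be the largest power of two with $2q^2\le N$. Then $N<8q^2$, and $q\ge K$ if $C_0$ is large enough. By Lemma 2 it suffices to construct a $(K,q)$-gadget.

*The construction.* There are $K$ *donor* groups and one *hub* group. Each has a core of $2q^2$ members, and its other members are isolated. In the idle network the hub's core is a clique. Each donor's core is the incidence graph of the points and nonvertical lines of $\mathbb F_q^2$. This graph is $q$-regular, and two distinct nodes have at most one common neighbor.

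Index the slots by $s\in\mathbb F_q$. From each donor, $Z_s$ takes the $q$ points with first coordinate $s$ and the $q$ lines with slope $s$. Thus every node in a donor's core has exactly one neighbor in $Z_s$. The hub's core is divided arbitrarily among the slots, with $2q$ nodes each.

The network $H_s$ adds all edges between the hub nodes of $Z_s$ and the donor nodes of $Z_s$. We call the nodes of $Z_s$ *gates*. Property (i) is immediate. The map $(z_1,z_2)\mapsto(z_1+s,\,z_2+sz_1)$ preserves incidence and carries slot $0$ of a donor to slot $s$. Hence all the $H_s$ are isomorphic by maps that preserve the groups, and $F^*$ is well defined.

*Idle groups have small influence.* Each core is a regular component. Lemma 1 with $L=1$ shows that a walk started in a core has $\mathbb E|R|\le\sqrt{8e}\,q\le5q$. By (2), an idle group has final influence at most
$$2q^2\min(1,5cq)+6q^2c\ \le\ 16q^2\min(1,cq).\tag{4}$$

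*An active hub has large influence.* In $H_s$, start the walk at a non-gate node of a donor's core. Until it meets a gate or repeats a node, it agrees with simple random walk $X_0,X_1,\dots$ on the incidence graph. Each step of that walk reaches a gate with probability $1/q$, and $\Pr[X_{i+2}=X_i]=1/q$. For $k\ge3$, the common-neighbor property gives
$$\Pr[X_{i+k}=X_i]\le\frac1q\Pr[X_{i+k-2}=X_i]+\frac1{q^2}\le\frac2{q^2}.$$
So, for $t\le q/4$, the nodes $X_0,\dots,X_t$ are distinct non-gates with probability at least $1-2t/q-t^2/q^2\ge7/16$. Summing over $t=0,\dots,q/4-1$, the walk reaches a gate before repeating a node with probability at least $\frac q4\cdot\frac7{16}\cdot\frac1q=\frac7{64}$.

From that gate it moves to a hub gate with probability $2/3$. A hub gate has degree $2q^2-1+2Kq\le4q^2$, so the next node is a non-gate hub node with probability at least $1/4$. Each of the following $q/4$ steps meets a gate or a visited node with probability at most $(2q+q/4)/(2q^2-1)\le2/q$. With probability at least $1/2$, none of them does.

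Thus the walk visits at least $q/4$ hub members with probability at least $\frac7{64}\cdot\frac23\cdot\frac14\cdot\frac12>\frac1{128}$. There are at least $Kq^2$ such starting nodes, so (2) gives
$$F^*\ge Kq^2\cdot\frac1{128}\cdot\frac18\min(1,cq)\ge32\alpha q^2\min(1,cq).$$
Together with (4), this proves (ii). ∎

### 4.3 Directed Networks and the Cascade Model

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Let $\alpha\ge1$, $\kappa>0$, $N\ge3$, $1\le l\le m/(C_0\alpha^3)$ and $n=mN$. Every randomized algorithm making at most $n/(C_0\alpha^3)$ probes has expected final influence at most $\mathrm{OPT}/\alpha$ on some directed network partitioned into $m$ groups of size $N$. The same holds for undirected networks if diffusion follows the independent cascade model with success probability 1.

**Proof.** Take $K=\lceil2\alpha\rceil$ donors, one hub, and $q=\lfloor N/2\rfloor$. In the idle network each group is a directed cycle $1\to2\to\dots\to N\to1$ with unit weights. Slot $Z_s$ consists of the nodes $2s-1$ and $2s$ of every group. In $H_s$, the edge entering node $2s$ of each donor is replaced by an edge from node $2s$ of the hub. Property (i) holds.

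Let $\xi$ be the probability that a targeted group contains a first adopter. An idle group has influence $N\xi$. In $H_s$ the hub has influence $(K+1)N\xi$, and no group has more. So (ii) holds, and Lemma 2 applies.

For the cascade model, use undirected cycles and add the same hub-to-donor edges without deleting any. The values $N\xi$ and $F^*=(K+1)N\xi$ are unchanged. Influence is still subadditive, and additive over components, so the proof of Lemma 2 applies. ∎

## 5. A MATCHING ALGORITHM

The algorithm needs much less than a probe. It is given the group sizes. It can draw a uniform individual, list an individual's groups, and take one step of the reverse walk. We charge $O(d)$ time for each such operation, and unit time for arithmetic.

For an unweighted graph, a step reads a random entry of an adjacency array. For the co-authorship weights of [6], it picks a random multi-author paper of the current author and then a random coauthor on that paper. For arbitrary weights we assume that a sampler is supplied. The notation $\tilde O$ hides factors polynomial in $d$, $1/\epsilon$ and $\log n$.

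### 5.1 topwalk: Identifying TOP Influential Groups from Short WALKs

Fix $0<\epsilon\le1/10$ and let $D=\sum_gN_g\le dn$. Table 1 lists the parameters for undirected networks. For arbitrary networks we use $\eta=\max\{1,d/(\epsilon N)\}$ instead.

**Table 1: Parameters of *topwalk***

| Definition | Role |
|---|---|
| $\eta=\max\{6\sqrt{L/N}\,\lceil\log_2(m^2n/\epsilon)\rceil,\ d/(\epsilon N)\}$ | Fraction of a group one sample may visit |
| $b=\min(1,\kappa\eta)$ | Bound on one group's value in one sample |
| $j=\lceil\epsilon l\rceil$ | Number of random groups |
| $h_0=2\eta(D/j+N')/b,\quad h=2h_0\ln(1/\epsilon)$ | Length cutoff |
| $\Gamma=bl\ln(4m/\epsilon)/\epsilon$ | Additive sampling error |
| $Q=8h\Gamma/\epsilon^2$ | Work budget |

The *trimmed walk* $R^\circ$ is the longest prefix of $R$ with $|R^\circ\cap g|\le\eta N_g$ for all $g$. It is nonempty, since $\eta N\ge1$. Call it *long* if $|R^\circ|>h$. A *sample* equals $R^\circ$ if that walk is not long, and is empty otherwise. Its *cost* is $\min(|R^\circ|,\lfloor h\rfloor+1)$, and it can be generated in time $O(d)$ times its cost.

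We use the threshold greedy algorithm of Badanidiyuru and Vondrák [1]. It gives a $(1-1/e-\epsilon)$-approximation for maximizing a monotone submodular function on $m$ elements under a cardinality constraint. It makes $O(\epsilon^{-1}\log(m/\epsilon))$ passes, each evaluating at most one marginal gain per element.

**Algorithm 1: *topwalk***

1. Distribute the groups among $j$ bins, always placing the next group in a bin of least total size. Independently choose one group from each bin, with probability proportional to its size. Call the resulting set $B$.
2. If $j=1$, reset $B$ to $\emptyset$.
3. Generate independent samples from uniform starts, stopping as soon as their total cost would exceed $Q$. Let $R_1,\dots,R_t$ be the completed samples.
4. Run threshold greedy on $\Phi_t(S)=\sum_{i\le t}\varphi_{R_i}(S)$, subject to $|S|\le l-|B|$.
5. Return $S\cup B$, padded arbitrarily to $l$ groups.

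### 5.2 Accuracy of the Samples

Write $f=F/n$ and $\omega=\mathrm{OPT}/n$, and let $O$ be an optimal set. Let $f_0(S)=\mathbb E\varphi_{R_1}(S)\le f(S)$, and let $\pi$ be the probability that a trimmed walk is long.

For a trimmed walk, put $y_g=\varphi_{R^\circ}(\{g\})$ and $z_g=|R^\circ\cap g|/(\eta N_g)\in[0,1]$. Then $\min(1,c_g|R^\circ\cap g|)=\min(1,\kappa\eta z_g)$, which lies between $bz_g$ and $b$. By (2),
$$\frac{b\,|R^\circ\cap g|}{2\eta N_g}\le y_g\le b.\tag{5}$$
Also, $1-u_v(S)\le\prod_{g\in S:\,v\in g}(1-c_g)$, and therefore
$$\varphi_{R^\circ}(S)\ \ge\ \psi_{R^\circ}(S):=1-\prod_{g\in S}(1-y_g).\tag{6}$$

**Lemma 3.** We have $f_0(O)+\pi\ge(1-\epsilon)\omega$ and $\omega\le2bl$.

**Proof.** For undirected networks, $\eta N_g\ge6\lceil\log_2(m^2n/\epsilon)\rceil\sqrt{LN_g}$. Lemma 1 and a union bound give $\Pr[R\ne R^\circ]\le\epsilon/(mn)$. When $\eta\ge1$, this probability is zero.

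Every walk satisfies $\varphi_R(O)\le\min(1,l\kappa)\le m\min(1,\kappa)$. Counting only the first adopters of one group gives $\omega\ge\min(1,\kappa)/n$. So trimming loses at most $\epsilon\omega$, that is, $\mathbb E\varphi_{R^\circ}(O)\ge(1-\epsilon)\omega$. This expectation is at most $f_0(O)+\pi$. By (5) and subadditivity, it is also at most $bl$. ∎

**Lemma 4.** The expected cost of a sample is at most $4h\omega$. Moreover, with probability at least $1-\epsilon$ over $B$, every set $S$ satisfies
$$f(S\cup B)\ge f_0(S)+(1-\epsilon)\pi.$$

**Proof.** Consider $B$ as drawn in step 1. All bins are nonempty because $j\le l\le m$, and each has total size at most $D/j+N'$. Every individual lies in some group, so (5) gives $\sum_gN_gy_g\ge b|R^\circ|/(2\eta)$. By (6) and the independence of the bins,
$$\mathbb E_B\,\varphi_{R^\circ}(B)\ \ge\ 1-\exp\Big(-\frac{\sum_gN_gy_g}{D/j+N'}\Big)\ \ge\ 1-e^{-|R^\circ|/h_0}.\tag{7}$$
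Since $|B|\le l$ and $h\ge h_0$, it follows that $\omega\ge\mathbb E\min(|R^\circ|,h)/(2h)$. As $h\ge1$, the cost is at most $2\min(|R^\circ|,h)$. This proves the first claim.

If $j=1$, then $|R^\circ|\le\eta D<h$. So $\pi=0$ and the second claim is trivial. Otherwise, (7) shows that every long walk has $\mathbb E_B[1-\varphi_{R^\circ}(B)]\le\epsilon^2$. By Markov's inequality, with probability at least $1-\epsilon$ over $B$, the long walks contribute at least $(1-\epsilon)\pi$ to $\mathbb E\varphi_{R^\circ}(B)$. The other walks contribute $f_0(S)$ to $\mathbb E\varphi_{R^\circ}(S)$. Monotonicity finishes the proof. ∎

A direct union bound over all sets of $l$ groups gives an additive error of order $l\log m$ in $\Phi_t$. We need $bl\log m$, which is much smaller when each member is unlikely to be convinced. The next proof obtains it by representing $l$ weakly targeted groups as an average over about $bl$ strongly targeted ones.

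**Lemma 5.** For an infinite sequence of independent samples, with probability at least $1-\epsilon$, all $t\ge1$ and all $S$ with $|S|\le l$ satisfy
$$|\Phi_t(S)-tf_0(S)|\le3\epsilon tf_0(S)+2\Gamma.$$

**Proof.** Let $J_1,J_2,\dots$ be independent copies of a variable in $[0,1]$ with mean $\mu$. Then $\mathbb Ee^{\epsilon J_i}\le e^{\epsilon(1+\epsilon)\mu}$ and $\mathbb Ee^{-\epsilon J_i}\le e^{-\epsilon(1-\epsilon)\mu}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-2e^{-\lambda}$,
$$\Big|\sum_{i\le t}J_i-t\mu\Big|\le\epsilon t\mu+\lambda/\epsilon\qquad\text{for all }t.\tag{8}$$

For a sample $R$ and a set $T$ of groups, define
$$G_R(T)=\begin{cases}\varphi_R(T)&\text{if }b=1,\\[2pt] 1-\prod_{g\in T}\big(1-\varphi_R(\{g\})/b\big)&\text{if }b<1.\end{cases}$$
By (5), $G_R(T)\in[0,1]$. For each nonempty $T$, apply (8) to $J_i=G_{R_i}(T)$ with $\lambda=|T|\ln(4m/\epsilon)$. The total failure probability is at most $2\sum_{k\ge1}m^k(\epsilon/4m)^k\le\epsilon$. For $T=\emptyset$, inequality (8) holds trivially with $\lambda=0$. If $b=1$, taking $T=S$ completes the proof.

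Suppose $b<1$. Let $T$ contain each group of $S$ independently with probability $b$. Then $\mathbb E_TG_R(T)=\psi_R(S)$ and $\mathbb E|T|\le bl$. Averaging (8) over $T$ gives
$$\Big|\sum_{i\le t}\psi_{R_i}(S)-t\,\mathbb E\psi_{R_1}(S)\Big|\le\epsilon t\,\mathbb E\psi_{R_1}(S)+\Gamma.\tag{9}$$

It remains to compare $\psi$ with $\varphi$. Since $\kappa\eta<1$, every group has $c_g<1/(\eta N)\le\epsilon/d$. Hence $u_v(S)=\sum_{g\in S:\,v\in g}c_g\le\epsilon$, and
$$1-\prod_{g\in S:\,v\in g}(1-c_g)\ \ge\ 1-e^{-u_v(S)}\ \ge\ (1-\epsilon)u_v(S).$$
The function $s\mapsto1-\prod_{v\in R}(1-s\,u_v(S))$ is concave on $[0,1]$ and vanishes at $0$. With (6), this gives $(1-\epsilon)\varphi_R(S)\le\psi_R(S)\le\varphi_R(S)$. Substituting into (9),
$$(1-\epsilon)^2tf_0(S)-\Gamma\ \le\ \Phi_t(S)\ \le\ \frac{(1+\epsilon)tf_0(S)+\Gamma}{1-\epsilon},$$
which implies the lemma. ∎

### 5.3 Approximation and Run Time

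**Theorem 3.** In the model of Section 3.1, *topwalk* returns, with probability at least $1-3\epsilon$, a set of final influence at least $(1-1/e-15\epsilon)\mathrm{OPT}$. Its run time is
$$\tilde O\Big((n+lN')\sqrt{L/N}\Big)$$
on undirected networks, and $\tilde O(n+lN')$ on arbitrary networks. If step 4 is replaced by exhaustive search, the same accesses to the network give the ratio $1-14\epsilon$.

**Proof.** Let $t_0=\lceil\Gamma/(\epsilon\omega)\rceil$. By Lemma 3, $\Gamma/(\epsilon\omega)\ge1$, so $t_0\le2\Gamma/(\epsilon\omega)$. By Lemma 4, the first $t_0$ samples have expected total cost at most $8h\Gamma/\epsilon=\epsilon Q$. Thus $t\ge t_0$ with probability at least $1-\epsilon$.

Assume this event and the events of Lemmas 4 and 5. Together they have probability at least $1-3\epsilon$. Lemma 5 holds for all $t$ simultaneously, so it applies to the number of samples actually drawn. It gives $|\Phi_t(T)/t-f_0(T)|\le5\epsilon\omega$ whenever $|T|\le l$.

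Let $\nu$ be the ratio achieved in step 4, so that $\nu=1-1/e-\epsilon$, or $\nu=1$ for exhaustive search. After step 2 we have $|B|\le2\epsilon l$. By submodularity, some $l-|B|$ groups of $O$ retain at least a $1-2\epsilon$ fraction of $\Phi_t(O)$. Hence $\Phi_t(S)\ge\nu(1-2\epsilon)\Phi_t(O)$, which implies $f_0(S)\ge\nu f_0(O)-12\epsilon\omega$. By Lemmas 4 and 3,
$$f(S\cup B)\ \ge\ (1-\epsilon)\nu\big(f_0(O)+\pi\big)-12\epsilon\omega\ \ge\ (\nu-14\epsilon)\omega.$$

For the run time, the factor $b$ cancels in the product $h\Gamma$, leaving
$$Q\le32\,\eta\,(D+lN')\,\epsilon^{-4}\ln(1/\epsilon)\ln(4m/\epsilon).$$
Also $m\le D/N\le\eta D\le Q$. Step 1 takes $\tilde O(m)$ time, and sampling takes $O(dQ)$.

In step 4, store $1-u_v(S)$ for each occurrence of an individual in a sample, and store the product of these values for each sample. For each group, list the occurrences of its members in sample order. Evaluating or adding a group takes time proportional to the length of its list, with samples of product zero skipped. The lists have total length at most $dQ$, so each pass takes $O(dQ)$ time. The total is $\tilde O(Q)$, and substituting the value of $\eta$ gives both bounds. ∎

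**Corollary 1.** Fix $d$ and $0<\epsilon\le1/10$. Suppose that $N'=O(N)$, and that $N$ and $m/l$ exceed a sufficiently large constant. The worst-case time to find a $(1-1/e-\epsilon)$-approximation for Problem 1 with probability $9/10$ is $\tilde\Theta(n/\sqrt N)$ on undirected networks with $W=n^{O(1)}$. It is $\tilde\Theta(n)$ on directed networks.

**Proof.** Here $lN'=O(mN)=O(dn)$. For the upper bounds, apply Theorem 3 with $\epsilon/15$. Any such algorithm has expected ratio greater than $1/3$, so Theorems 1 and 2 with $\alpha=3$ give the lower bounds. ∎

## 6. CONCLUSION AND FUTURE WORK

When groups of about $N$ members cover an undirected threshold network with polynomially bounded degree ratio, the cost of finding influential groups is about $\sqrt N$ per group. That much work gives nearly the guarantee of *topfgd*, and for large groups it is asymptotically less than *topcgd* spends reading its input. No coarse-graining or other method can keep a constant-factor guarantee with polynomially less work. On directed networks the cost rises to about $N$ per group.

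These results are asymptotic, and we have not optimized the constants or the dependence on $\epsilon$. Our bounds need not match when group sizes are so unequal that $lN'\gg n$. The exact tradeoff between run time and a growing approximation factor also remains open, as does the complexity when groups may receive different budgets.
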